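# OPTIMAL ESTIMATION OF THE GLOBAL INTENSITY OF A CYCLIC POISSON PROCESS IN THE PRESENCE OF A MIXTURE OF POWER TRENDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A Poisson process is observed once on $[0,n]$. Its intensity is the sum of a nonnegative periodic function with mean $\theta$ and an unknown nonnegative mixture of the powers $s^\beta$, where $\beta$ ranges over a known compact set $S\subset(0,1]$. Suppose that $\theta$ and the period are bounded and that the mixture has mass at most $A$. If $1\in S$, we prove that the minimax mean squared error for $\theta$ is asymptotic to $A/(\kappa(S)\ln n)$, with a constant $\kappa(S)$ from potential theory. This constant equals $1$, its value for a linear trend, exactly when $S$ has logarithmic capacity zero. For $S=[b,1]$ it is given by complete elliptic integrals. If $\max S<1$, we find the exact exponent of the polynomial minimax rate. The estimators are linear and do not use the period. If the exponents are only known to lie in $(0,1]$, then $\theta$ can be estimated consistently, but not uniformly.

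*2020 Mathematics Subject Classification:* 60G55, 62G05, 62G20, 30C85.

*Keywords and Phrases:* cyclic Poisson process, global intensity, power trend, minimax risk, Müntz polynomial, logarithmic capacity.

## 1. INTRODUCTION

Let $X$ be a Poisson process on $[0,\infty)$ whose intensity has the form

$$\lambda(s)=\lambda_c(s)+g(s),\qquad g(s)=\int_S s^\beta\,\mu(d\beta).\tag{1.1}$$

The cyclic component $\lambda_c$ is nonnegative and locally integrable, with period $\tau$. The trend $g$ is determined by a finite nonnegative measure $\mu$ on a set of exponents $S\subset(0,1]$. We take $S$ to be known, while $\lambda_c$, $\tau$ and $\mu$ are unknown. From one realization of $X$ in the window $W_n=[0,n]$, where $n\to\infty$, we wish to estimate the global intensity

$$\theta=\frac1\tau\int_0^\tau\lambda_c(s)\,ds.\tag{1.2}$$

The case $S=\{1\}$ is that of a linear trend $as$. For known $\tau$, Mangku [9] constructed an estimator of $\theta$ in this case, with variance asymptotic to $a/\ln n$. Helmers and Mangku [7] estimated $\lambda_c$ itself. Later work of Mangku and his co-workers treats a power trend with one known exponent.

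The estimator of [9] relies on the trend being exactly linear. An additional term $s^\beta$, with $0<\beta<1$, gives it a bias asymptotic to

$$\frac{1-\beta}{\beta(1+\beta)}\,\frac{n^\beta}{\ln n}.$$

Such terms arise whenever the events come from several sources that grow at different rates. We therefore ask how much information about $\theta$ remains when the exponents in the trend are not known exactly.

For compact $S$ containing $1$, we show that the rate $1/\ln n$ survives and that a definite fraction $\kappa(S)$ of the information remains. For example, uncertainty over the exponents in $[0.99,1]$ already costs about 30 percent of the information, whereas a countable compact set of exponents costs nothing to first order. We know of no earlier result on the estimation of $\theta$ with a continuum of unknown exponents.

Several of our tools come from elsewhere. The weights are Müntz–Legendre polynomials [1]; Müntz distances have also been used in tail index estimation [14]. The duality between linear estimators and hardest one-dimensional subproblems follows Donoho [4]. Majorizing entire functions by Martin functions is the method of Akhiezer and Levin (see [5]). The constant $\kappa(S)$ plays the role that the equilibrium density plays for Christoffel functions [13], and Lemma 4.4 is akin to Lorentz's theory of incomplete polynomials [8]. Potential-theoretic exponents are also known for extrapolating analytic functions [3] and mixtures of exponentials [2]. Those two papers recover a function value from data on a fixed interval, whereas we recover a coefficient from a growing window.

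Section 2 contains the estimators and the main results. The constants are evaluated in Section 3, and Section 4 contains the proofs.

## 2. THE ESTIMATORS AND MAIN RESULTS

Throughout we write $T=\ln n$. Fix $A,M,\tau_0>0$, and let $\mathcal F(S)$ be the class of intensities (1.1) with $\mu(S)\le A$, $\theta\le M$ and $\tau\le\tau_0$. The minimax risk is

$$R_n(S)=\inf_{\theta_n^*}\ \sup_{\lambda\in\mathcal F(S)}\mathbb E(\theta_n^*-\theta)^2,$$

where the infimum is over all estimators based on the points of $X$ in $W_n$. We begin with consistency.

**Theorem 2.1.** *Let $S=(0,1]$. There is an estimator $\tilde\theta_n$ such that $\mathbb E(\tilde\theta_n-\theta)^2\to0$ for every intensity (1.1). However, $R_n(S)\ge\min(A,M)^2/4$ for every $n$.*

In the remaining results $S$ is a nonempty compact subset of $(0,1]$. Put

$$\rho=\max S,\qquad \sigma=\frac{1-\rho}{2},\qquad Q=S+\sigma,\qquad H=\{z\in\mathbb C:\operatorname{Re}z>0\}.$$

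For $0<\delta<\min S$, the set $Q_\delta=Q+[-\delta,\delta]$ is a finite union of intervals in $(\sigma,\infty)$. Let $h_\delta$ be the bounded continuous function on $\overline H$ that is harmonic in $H\setminus Q_\delta$, equals $\operatorname{Re}z$ on $Q_\delta$, and vanishes on $i\mathbb R$. Define

$$U_\delta(z)=\operatorname{Re}z-h_\delta(z),\qquad U(z)=\lim_{\delta\downarrow0}U_\delta(z).\tag{2.1}$$

Our two constants are

$$\kappa(S)=\lim_{x\downarrow0}\frac{U(x)}x\quad\text{if }\rho=1,\qquad\qquad \alpha(S)=2U(\sigma)\quad\text{if }\rho<1.\tag{2.2}$$

Lemma 4.1 shows that these limits exist, that the constants are positive, and that

$$h_\delta(z)=\int G(z,\xi)\,\nu_\delta(d\xi),\qquad G(z,\xi)=\ln\left|\frac{\xi+z}{\xi-z}\right|,\tag{2.3}$$

for a finite nonnegative measure $\nu_\delta$ on $Q_\delta$ without atoms.

We now define the estimator. Choose $\varepsilon\in(0,1)$, and put $T'=(1-\varepsilon)T$ and $n'=e^{T'}$. For $1\le j\le N=\lfloor T\nu_\delta(Q_\delta)\rfloor$, let $\xi_j$ be the smallest number with $\nu_\delta((0,\xi_j])=j/T$. These are distinct points of $Q_\delta$. Set

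$$B(z)=\prod_{j=1}^N\frac{\xi_j-z}{\xi_j+z},\qquad \Theta(z)=e^{T'z}B(z),\qquad c_j=\frac{\Theta(\sigma)}{(\xi_j-\sigma)\Theta'(\xi_j)}.$$

The estimator is

$$\hat\theta_n=\int_1^{n'}w(s)\,X(ds),\qquad w(s)=\frac{1}{D\,s^{\rho}}\Big(1+\sum_{j=1}^Nc_js^{\xi_j-\sigma}\Big),\tag{2.4}$$

where $D$ is chosen so that $\int_1^{n'}w(s)\,ds=1$. In the theorems below, $\delta$ and $\varepsilon$ tend to zero slowly as $n\to\infty$, in a way that depends only on $S$ (see (4.10)).

To explain the construction, take $\rho=1$. The variance of $\hat\theta_n$ is then about $\mu(\{1\})/D$. Moreover,

$$\int_1^{n'} w(s)s^\beta ds\approx\frac{\Theta(\beta)-1}{D\beta},\qquad D\approx T'-\sum_j\frac2{\xi_j}.$$

The bias is therefore small if $|\Theta|\le1$ on $S$. The zeros $\xi_j$ achieve this, and each of them costs $2/\xi_j$ units of logarithmic time. A single zero at $1$, with $T'=T$, gives $w(s)\propto1/s-2/n$ and $D\approx\ln n-2$. This is a continuous version of the bias corrected estimator of [9].

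**Theorem 2.2.** *Suppose that $S\subset(0,1]$ is compact and contains $1$. Let $\lambda$ satisfy (1.1), and put $a=\mu(\{1\})$. Then*

$$\mathbb E\hat\theta_n=\theta+o\Big(\frac1{\sqrt{\ln n}}\Big),\qquad \operatorname{Var}(\hat\theta_n)=\frac{a}{\kappa(S)\ln n}+o\Big(\frac1{\ln n}\Big)$$

*as $n\to\infty$. If $a>0$, then $\sqrt{\ln n}\,(\hat\theta_n-\theta)$ converges in distribution to $N(0,a/\kappa(S))$.*

This variance cannot be improved, either globally or locally. Let $\mathcal N_\eta(\lambda)$ be the set of intensities obtained from $\lambda$ by adding a constant in $[0,\eta]$ to $\lambda_c$, and a nonnegative measure on $S$ of mass at most $\eta$ to $\mu$.

**Theorem 2.3.** *Suppose that $S\subset(0,1]$ is compact and contains $1$. Then*

$$\lim_{n\to\infty}(\ln n)\,R_n(S)=\frac{A}{\kappa(S)},\tag{2.5}$$

*and $\hat\theta_n$ attains this limit. Moreover, for every intensity (1.1) with $a=\mu(\{1\})>0$, every $\eta>0$ and every sequence of estimators $\theta_n^*$,*

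$$\liminf_{n\to\infty}\ (\ln n)\sup_{\mathcal N_\eta(\lambda)}\mathbb E(\theta_n^*-\theta)^2\ge\frac a{\kappa(S)}.\tag{2.6}$$

*For $\hat\theta_n$, the corresponding upper limit is at most $(a+\eta)/\kappa(S)$.*

**Theorem 2.4.** *Suppose that $S\subset(0,1)$ is compact. Then $R_n(S)=n^{-\alpha(S)+o(1)}$ as $n\to\infty$, and $\hat\theta_n$ attains this rate.*

The lower bounds remain valid when $\tau$ is known.

## 3. EXAMPLES AND LOSS OF EFFICIENCY

For a modulus $0<k<1$, put $\Delta(y)=(1-k^2\sin^2y)^{1/2}$. The complete elliptic integrals and Jacobi's zeta function are

$$K(k)=\int_0^{\pi/2}\frac{dy}{\Delta},\qquad E(k)=\int_0^{\pi/2}\Delta\,dy,\qquad Z(\psi,k)=\int_0^\psi\Big(\Delta-\frac{E(k)}{K(k)\Delta}\Big)dy.$$

**Theorem 3.1.** *Let $S\subset(0,1]$ be compact.*

*(i) If $\rho=1$, then $0<\kappa(S)\le1$. If $\rho<1$, then $0<\alpha(S)\le1-\rho$. In both cases, equality holds on the right if and only if $S$ has logarithmic capacity zero.*

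*(ii) For $0<b<1$,*

$$\kappa([b,1])=\frac{K(b)-E(b)}{b\,K(b)}.\tag{3.1}$$

*(iii) For $0<b<\rho<1$,*

$$\alpha([b,\rho])=(1+\rho)\,Z\Big(\arcsin\frac{\sigma}{b+\sigma},\ \frac{b+\sigma}{\rho+\sigma}\Big).\tag{3.2}$$

**Example 3.2.** Formula (3.1) gives the following rounded values.

| $b$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| $\kappa([b,1])$ | 0.26 | 0.54 | 0.70 | 0.78 |

With exponents in $[1/2,1]$, a window of length $n$ is thus asymptotically worth a window of length about $n^{0.26}$ in the linear model. The loss disappears very slowly as the interval shrinks, since $1-\kappa([b,1])\sim2/\ln(8/(1-b))$ as $b\uparrow1$.

**Example 3.3.** For the trend $a\sqrt s$, the minimax exponent is $1/2$. If the trend may be any mixture with exponents in $[1/4,1/2]$, then by (3.2) the exponent falls to about $0.16$.

**Remark 3.4.** These results are first order asymptotics in $\ln n$, and we make no claim about their accuracy for moderate windows. We also give no explicit rate at which $\delta$ and $\varepsilon$ should decrease. For fixed $\delta$ and small fixed $\varepsilon$, the performance of (2.4) is given by Lemmas 4.2 and 4.3.

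## 4. PROOFS

We first prove four lemmas. The facts from potential theory used in the first can be found in [11].

**Lemma 4.1.** *(i) We have $0<U_\delta\le\operatorname{Re}z$ in $H\setminus Q_\delta$, the function $U_\delta$ increases as $\delta\downarrow0$, and (2.3) holds.*

*(ii) The numbers $\kappa_\delta=1-2\int\xi^{-1}\nu_\delta(d\xi)$ are positive and increase to a limit $\kappa$ as $\delta\downarrow0$. Moreover, $U(z)=\kappa\operatorname{Re}z+O(|z|^2)$ as $z\to0$.*

*(iii) Let $F$ be entire. If $|F(z)|\le Ce^{T\operatorname{Re}z}$ on $\overline H$ and $|F|\le C$ on $Q$, then $|F(z)|\le Ce^{TU(z)}$ on $\overline H$.*

**Proof.** (i) Extend $h_\delta$ by odd reflection in $i\mathbb R$. It is then bounded and harmonic near $\infty$, and so tends to $0$ there. The maximum principle gives $0\le h_\delta\le\operatorname{Re}z$ in $H$, with strict inequality on the right off $Q_\delta$. If $\delta'<\delta$, then $h_{\delta'}\le\operatorname{Re}z=h_\delta$ on $Q_\delta$, and hence $h_{\delta'}\le h_\delta$ in $H$.

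Since $h_\delta\le\operatorname{Re}z$ with equality on $Q_\delta$, the function $h_\delta$ is superharmonic in $H$. It vanishes on the boundary, so the Riesz decomposition theorem gives (2.3). As $h_\delta$ is finite, $\nu_\delta$ has no atoms.

(ii) By (2.3), $\kappa_\delta=\partial_xU_\delta(0)$, which is positive by Hopf's lemma. For small $\delta$, the reflected functions $U_\delta$ are harmonic and uniformly bounded in a fixed disc about $0$. They therefore converge there together with their derivatives. The limit $U$ is harmonic and vanishes on $i\mathbb R$, which gives the expansion.

(iii) Let $C'>C$. For small $\delta$ we have $|F|\le C'$ on $Q_\delta$. The function $\ln(|F|/C')-TU_\delta$ is subharmonic and bounded above in $H\setminus Q_\delta$, and it is nonpositive on $i\mathbb R\cup Q_\delta$. By the extended maximum principle it is nonpositive throughout. Now use $U_\delta\le U$ and let $C'\downarrow C$. ∎

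For a $C^1$ function $w$ on an interval $[1,n']$, put

$$V(w)=|w(1)|+|w(n')|+\int_1^{n'}|w'(s)|\,ds.$$

Integrals involving $w$ are always taken over this interval.

**Lemma 4.2.** *Let $\lambda$ satisfy (1.1), let $\int w\,ds=1$, and put $Y=\int w\,dX$. Then*

$$\Big|\mathbb EY-\theta-\int_S\Big(\int w(s)s^\beta ds\Big)\mu(d\beta)\Big|\le\theta\tau V(w),$$

$$0\le\operatorname{Var}(Y)-\int w^2g\,ds\le\theta\int w^2ds+\theta\tau V(w)^2.$$

**Proof.** We have $\mathbb EY=\int w\lambda\,ds$ and $\operatorname{Var}(Y)=\int w^2\lambda\,ds$. The function $s\mapsto\int_0^s(\lambda_c-\theta)$ is periodic, and it is bounded in modulus by $\theta\tau$ because $\lambda_c\ge0$. Integration by parts gives

$$\Big|\int f\,(\lambda_c-\theta)\,ds\Big|\le\theta\tau V(f)$$

for every $C^1$ function $f$. Take $f=w$ and $f=w^2$, and note that $V(w^2)\le2\sup|w|\,V(w)\le V(w)^2$. ∎

The remainder terms are thus controlled by

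$$\mathcal E(w)=\sup_{\beta\in S}\Big|\int w(s)s^\beta ds\Big|^2+V(w)^2+\int w^2ds.$$

**Lemma 4.3.** *Fix $\delta$, and then fix a sufficiently small $\varepsilon>0$. As $n\to\infty$, the weights (2.4) have the following properties.*

*(a) If $\rho=1$, then $D\sim(\kappa_\delta-\varepsilon)T$. If $\rho<1$, then $\ln D\sim2(U_\delta(\sigma)-\varepsilon\sigma)T$.*

*(b) $\int w^2s^\rho ds\sim1/D$.*

*(c) $\mathcal E(w)=O(D^{-2})$ if $\rho=1$, and $\mathcal E(w)=O(D^{-1})$ if $\rho<1$.*

**Proof.** Below, $c$ and $C$ are positive constants independent of $n$, and $n$ is large. Let $\Gamma$ be the positively oriented boundary of a rectangle in $\{\operatorname{Re}z>\sigma\}$ that has $Q_\delta$ in its interior. Take $\varepsilon$ so small that $U_\delta>\varepsilon\operatorname{Re}z$ on $\Gamma$, that $\kappa_\delta>\varepsilon$, and that $U_\delta(\sigma)>\varepsilon\sigma$ if $\sigma>0$.

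*Step 1: the size of $\Theta$.* The measures $T^{-1}\sum_j\delta_{\xi_j}$ converge weakly to $\nu_\delta$. Hence

$$\frac1T\ln|\Theta(z)|=(1-\varepsilon)\operatorname{Re}z-\frac1T\sum_jG(z,\xi_j)\ \longrightarrow\ U_\delta(z)-\varepsilon\operatorname{Re}z,\tag{4.1}$$

uniformly on compact subsets of $H\setminus Q_\delta$. In particular, $\Theta(\sigma)\to\infty$ if $\sigma>0$, while $\Theta(0)=1$.

On $Q_\delta\times Q_\delta$, the kernel $G_L=\min(G,L)$ is continuous. So $T^{-1}\sum_jG_L(x,\xi_j)$ converges to $\int G_L(x,\xi)\,\nu_\delta(d\xi)$ uniformly in $x\in Q_\delta$. By Dini's theorem, this integral increases uniformly to $h_\delta(x)=x$ as $L\to\infty$. Since $\varepsilon x$ is bounded away from zero on $Q_\delta$, the equality in (4.1) yields

$$|\Theta(x)|\le1\qquad(x\in Q_\delta).\tag{4.2}$$

*Step 2: pointwise bounds.* Put

$$q(t)=\sum_jc_je^{\xi_jt},\qquad p(t)=e^{\sigma t}+q(t),$$

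so that $w(s)=D^{-1}s^{\sigma-1}p(\ln s)$. By the residue theorem,

$$q(t)=\frac{\Theta(\sigma)}{2\pi i}\oint_\Gamma\frac{e^{zt}\,dz}{(z-\sigma)\Theta(z)}.\tag{4.3}$$

By (4.1), $\min_\Gamma|\Theta|$ grows exponentially in $T$. Since $\Gamma$ is a fixed compact subset of $H$, there is $c\in(0,1-\varepsilon)$ such that

$$|q(t)|+|q'(t)|\le C\,\Theta(\sigma)e^{-cT}\min(1,e^{ct})\qquad(t\le cT).\tag{4.4}$$

Next replace $\Gamma$ in (4.3) by the boundary of $\{|z|<T,\ \operatorname{Re}z>-1/T\}$. This contour also encloses $\sigma$, so the formula now gives $p(t)$. On its straight part, $|1/B(z)|=|B(-z)|\le1$. On its circular part, $|1/B(z)|\le((T+2)/(T-2))^N\le C$, since $\xi_j\le2$ and $N=O(T)$. On the whole contour, $|z-\sigma|\ge1/T$, and $|e^{z(t-T')}|\le e$ for $0\le t\le T'$. Therefore

$$|p(t)|+|p'(t)|\le CT^3\Theta(\sigma)\qquad(0\le t\le T').\tag{4.5}$$

*Step 3: the Laplace transform of $p$.* For $\zeta>0$, termwise integration gives

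$$\int_{-\infty}^{T'}q(t)e^{\zeta t}dt=\Theta(\sigma)e^{\zeta T'}\sum_j\operatorname*{Res}_{z=\xi_j}\frac1{(z+\zeta)(z-\sigma)B(z)}.$$

The rational function here is $O(z^{-2})$ at infinity, so its residues sum to zero. Its only other possible poles are $\sigma$ and $-\zeta$. Using $1/B(-\zeta)=B(\zeta)$, we find that the sum over $j$ equals $(B(\zeta)-1/B(\sigma))/(\zeta+\sigma)$. Adding $\int_0^{T'}e^{(\sigma+\zeta)t}dt$, we obtain

$$\int_0^{T'}p(t)e^{\zeta t}dt=\frac{\Theta(\sigma)\Theta(\zeta)-1}{\zeta+\sigma}-\int_{-\infty}^0q(t)e^{\zeta t}dt.\tag{4.6}$$

By continuity this also holds for $\zeta=\sigma=0$, with the fraction read as $\Theta'(0)$. By (4.4), the last integral is $O(\Theta(\sigma)e^{-cT})$, uniformly in $\zeta\ge0$.

*Step 4: conclusion.* We have $D=\int_0^{T'}p(t)e^{\sigma t}dt$. Thus (4.6) gives

$$D=T'-\sum_j\frac2{\xi_j}+o(1)\quad(\sigma=0),\qquad\qquad D\sim\frac{\Theta(\sigma)^2}{2\sigma}\quad(\sigma>0).\tag{4.7}$$

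Together with Step 1, this proves (a).

For (b), apply (4.6) at $\zeta=\xi_j$, where $\Theta$ vanishes, multiply by $c_j$, and sum. The result is

$$\int_0^{T'}p^2dt=D+\int_0^{T'}pq\,dt=D-\int_{-\infty}^0\big(qe^{\sigma t}+q^2\big)dt.\tag{4.8}$$

The last integral is $O(\Theta(\sigma)^2e^{-cT})=o(D)$, by (4.4) and (4.7). Since $\int w^2s^\rho ds=D^{-2}\int_0^{T'}p^2dt$, part (b) follows.

For (c), equations (4.2) and (4.6) give, uniformly in $\beta\in S$,

$$\int w(s)s^\beta ds=\frac1D\int_0^{T'}p(t)e^{(\beta+\sigma)t}dt=O\Big(\frac{\Theta(\sigma)}D\Big).\tag{4.9}$$

The function $(|p|+|p'|)e^{(\sigma-1)t}$ is at most $C\Theta(\sigma)e^{-\rho t}$ on $[0,cT]$, by (4.4). It is at most $CT^3\Theta(\sigma)e^{-cT/2}$ on $[cT,T']$, by (4.5). Its integral and its two endpoint values together bound $DV(w)$. Hence $V(w)=O(\Theta(\sigma)/D)$ as well.

If $\rho<1$, then $\Theta(\sigma)^2/D^2=O(1/D)$ and $\int w^2ds\le\int w^2s^\rho ds$, which proves (c). If $\rho=1$, then $\Theta(\sigma)=1$, and $|w(s)|\le C/(Ds)$ for $s\le n^c$. Therefore

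$$\int w^2ds\le CD^{-2}+n^{-c}\int w^2s\,ds=O(D^{-2}),$$

which completes the proof. ∎

Take $\delta_i\downarrow0$, and take $\varepsilon_i\downarrow0$ with each $\varepsilon_i$ small enough for Lemma 4.3 to hold with $\delta_i$. Use the pair $(\delta_i,\varepsilon_i)$ for $n_i\le n<n_{i+1}$. If $n_i$ increases fast enough, Lemmas 4.1 and 4.3 show that the resulting weights $w_n$ satisfy

$$\begin{aligned}
&T\int w_n^2\,s\,ds\to\frac1{\kappa(S)},\qquad T\,\mathcal E(w_n)\to0&&\text{if }\rho=1,\\
&\int w_n^2s^\rho ds+\mathcal E(w_n)\le n^{-\alpha(S)+o(1)}&&\text{if }\rho<1.
\end{aligned}\tag{4.10}$$

This is the choice meant in Section 2.

The last lemma supplies the least favourable change of trend. We write $\|m\|$ for the total variation of a signed measure $m$.

**Lemma 4.4.** *The minimum*

$$J=\min_m\Big\{\int_1^n\Big(1-\int_Ss^\beta m(d\beta)\Big)^2\frac{ds}{s^\rho}+T\|m\|^2\Big\}$$

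*over signed measures $m$ on $S$ is attained. If $\rho<1$, then $J\le Tn^{\alpha(S)}$. If $\rho=1$, then $\limsup_{n\to\infty}J/T\le\kappa(S)$.*

**Proof.** A minimizing sequence is bounded in total variation. On bounded sets, the first term is weak-\* continuous and the second is weak-\* lower semicontinuous. Hence a minimizer $m$ exists. Put

$$r(t)=e^{\sigma t}-\int_Se^{(\beta+\sigma)t}m(d\beta),\qquad F(z)=\int_0^Tr(t)e^{zt}dt,$$

so that $J=\int_0^Tr^2dt+T\|m\|^2$.

Add to $m$ a point mass $\pm u$ at $\beta\in S$, and let $u\downarrow0$. Minimality gives

$$|F(\beta+\sigma)|\le T\|m\|\le\sqrt{TJ}.$$

Next replace $m$ by $(1+u)m$ and differentiate at $u=0$. This gives $\int_0^Tr\,(e^{\sigma t}-r)\,dt=T\|m\|^2$, that is,

$$F(\sigma)=J.\tag{4.11}$$

By the Cauchy–Schwarz inequality, $|F(z)|\le\sqrt{TJ}\,e^{T\operatorname{Re}z}$ on $\overline H$. Lemma 4.1(iii) now yields

$$|F(z)|\le\sqrt{TJ}\,e^{TU(z)}\qquad(z\in\overline H).\tag{4.12}$$

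If $\rho<1$, the assertion follows from (4.11) and (4.12) with $z=\sigma$.

Let $\rho=1$, and write $\kappa=\kappa(S)$. Comparison with $m=0$ shows that $J\le T$. Define $v_T(u)=r(Tu)$ on $[0,1]$. Then

$$\int_0^1v_T^2\,du\le\frac JT\le1,\qquad\int_0^1v_T\,du=\frac JT.$$

Choose a sequence along which $J/T$ tends to its upper limit $\ell$ and $v_T$ converges weakly in $L^2[0,1]$ to some $v$. Then $\int v^2\le\ell$ and $\int v=\ell$. For $\operatorname{Re}\zeta\ge0$, inequality (4.12) and Lemma 4.1(ii) give

$$\Big|\int_0^1v(u)e^{\zeta u}du\Big|=\lim\frac{|F(\zeta/T)|}T\le\lim e^{TU(\zeta/T)}=e^{\kappa\operatorname{Re}\zeta}.$$

For $\operatorname{Re}\zeta\le0$, the left side is at most $1$. So the Fourier transform of $v$ is entire and bounded by $e^{\kappa|\zeta|}$. By the Paley–Wiener theorem [12], $v$ vanishes almost everywhere outside $[0,\kappa]$. Consequently

$$\ell=\int_0^\kappa v\,du\le\sqrt{\kappa\ell},$$

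and $\ell\le\kappa$. ∎

### Proof of Theorem 2.2

The assertion about the bias follows from Lemma 4.2 and (4.10). By dominated convergence, $g(s)/s\to a$ as $s\to\infty$. Hence, for every $\eta>0$, there is a constant $C_\eta$ with

$$as\le g(s)\le(a+\eta)s+C_\eta.$$

By (4.10), it follows that $T\int w_n^2g\,ds\to a/\kappa(S)$. Lemma 4.2 then gives the variance.

Let $a>0$, and put $d_n^2=\operatorname{Var}(\hat\theta_n)$. The logarithm of the characteristic function of $(\hat\theta_n-\mathbb E\hat\theta_n)/d_n$ is

$$\int\Big(e^{iuw_n/d_n}-1-\frac{iuw_n}{d_n}\Big)\lambda\,ds=-\frac{u^2}2+O\Big(\frac{|u|^3\sup|w_n|}{d_n}\Big).$$

Since $\sup|w_n|\le V(w_n)=o(T^{-1/2})$, the remainder tends to zero. This proves Theorem 2.2. ∎

### Proof of Theorems 2.3 and 2.4

First we prove the upper bounds. On $\mathcal F(S)$ we have $g(s)\le As^\rho$ for $s\ge1$. By Lemma 4.2,

$$\sup_{\mathcal F(S)}\mathbb E(\hat\theta_n-\theta)^2\le A\int w_n^2s^\rho ds+C\,\mathcal E(w_n),$$

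where $C$ depends only on $A$, $M$ and $\tau_0$. Now apply (4.10). When $\rho=1$, every trend in $\mathcal N_\eta(\lambda)$ is at most $g(s)+\eta s$ for $s\ge1$. The same argument then gives the upper limit $(a+\eta)/\kappa(S)$.

Next we prove the lower bounds. Fix $\eta>0$ and an intensity (1.1) with $a=\mu(\{\rho\})>0$. Let $m$ be the minimizer in Lemma 4.4, and put $u_0=\eta/(1+\|m\|)$. For $|u|\le u_0$, let $\lambda_u$ be the intensity with cyclic component and mixing measure

$$\lambda_c+2\eta+u,\qquad \mu+u_0|m|-um.$$

The measure $u_0|m|-um$ is nonnegative and has mass at most $2\eta$. Hence $\lambda_u\in\mathcal N_{3\eta}(\lambda)$, and the global intensity of $\lambda_u$ is $\theta+2\eta+u$. Furthermore,

$$\lambda_u(s)\ge\eta+as^\rho,\qquad\partial_u\lambda_u(s)=1-\int_Ss^\beta m(d\beta).$$

Thus $\lambda_u$ is affine in $u$, and $\partial_u\lambda_u/\lambda_u$ is bounded on $W_n$. The family is therefore regular. Splitting the integral at $s=1$, we bound its Fisher information by

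$$I(u)=\int_0^n\frac{(\partial_u\lambda_u)^2}{\lambda_u}\,ds\le\frac{(1+\|m\|)^2}\eta+\frac Ja.$$

Give $u$ the prior density $u_0^{-1}\cos^2(\pi u/(2u_0))$ on $[-u_0,u_0]$. The van Trees inequality [6] states that every estimator of $u$ then has Bayes mean squared error at least $(\sup I+\pi^2/u_0^2)^{-1}$. Since $\|m\|^2\le J/T$, every estimator of the global intensity has maximal risk over this family at least

$$\Big(\frac Ja+C_\eta\Big(1+\frac JT\Big)\Big)^{-1},\tag{4.13}$$

where $C_\eta$ depends only on $\eta$. By Lemma 4.4, the quantity (4.13) is at least $(a+o(1))/(\kappa(S)T)$ if $\rho=1$, and at least $n^{-\alpha(S)+o(1)}$ if $\rho<1$. As $\eta$ is arbitrary, this proves (2.6).

Finally, take $\lambda_c=0$, and let $\mu$ be a point mass $A-2\eta$ at $\rho$, where $3\eta<\min(A,M)$. Then every $\lambda_u$ belongs to $\mathcal F(S)$. This gives the lower bound of Theorem 2.4 and, on letting $\eta\downarrow0$, that of (2.5). ∎

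### Proof of Theorem 2.1

Let $L$ be the union of the closed unit disc and the segment $[1,e]$. Define $f_k(z)=((1+z)/2)^k$ on the disc and $f_k(z)=z^{-k}$ on the segment. This function is continuous on $L$ and holomorphic in its interior, and $\mathbb C\setminus L$ is connected. By Mergelyan's theorem [12], $f_k$ is a uniform limit of polynomials on $L$.

After taking real parts of the coefficients and adjusting the constant term, we obtain a real polynomial $P_k(z)=\sum_lb_{kl}z^l$ with

$$P_k(1)=1,\qquad\sup_L|P_k-f_k|\le1/k.$$

By Parseval's identity and bounded convergence, $\sum_lb_{kl}^2\to0$ as $k\to\infty$.

Let $\varphi$ be a $C^1$ probability density on $\mathbb R$ that vanishes outside $[0,1]$. Put

$$y_k(t)=\sum_lb_{kl}\,\varphi(t-l),\qquad\tilde w_k(s)=\frac{y_k(\ln s)}s.$$

Both $y_k$ and $y_k'$ tend to zero in $L^2$. Hence

$$\int\tilde w_k^2\,s\,ds=\int y_k^2\,dt\to0,\qquad V(\tilde w_k)=\int_0^\infty|y_k'-y_k|e^{-t}dt\to0.$$

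Moreover,

$$\int\tilde w_k(s)s^\beta ds=P_k(e^\beta)\int_0^1\varphi(t)e^{\beta t}dt.$$

This equals $1$ at $\beta=0$. For $\beta\in(0,1]$, it is bounded in modulus by $2e$ and tends to zero.

Let $k_n\to\infty$ so slowly that $\deg P_{k_n}+1\le\ln n$ for large $n$, and put $\tilde\theta_n=\int\tilde w_{k_n}dX$. By Lemma 4.2 and dominated convergence in $\beta$, its bias and variance tend to zero.

For the second assertion, let $c=\min(A,M)$. The intensities $c$ and $cs^\beta$ belong to $\mathcal F(S)$ and have global intensities $c$ and $0$. The total variation distance $d_\beta$ between the two laws on $W_n$ is at most $c\int_0^n|1-s^\beta|\,ds$, which tends to zero as $\beta\downarrow0$. Since $x^2+(x-c)^2\ge c^2/2$ for all $x$, the average of the two risks is at least $c^2(1-d_\beta)/4$. This proves Theorem 2.1. ∎

### Proof of Theorem 3.1

(i) The inequalities follow from Lemma 4.1. Let $\omega_\delta(z)$ be the probability that planar Brownian motion started at $z$ hits $Q_\delta$ before $i\mathbb R$. By the maximum principle,

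$$(\min Q_\delta)\,\omega_\delta\le h_\delta\le(\max Q_\delta)\,\omega_\delta.$$

As $\delta\downarrow0$, the function $\omega_\delta$ decreases to the probability of hitting $Q$ before $i\mathbb R$. By Kakutani's theorem (see [10]), this probability vanishes throughout $H\setminus Q$ if $Q$ has capacity zero, and it is positive throughout $H\setminus Q$ otherwise.

In the first case, $U=\operatorname{Re}z$ off $Q$. In the second, $\operatorname{Re}z-U$ is positive and harmonic in $H\setminus Q$. This gives $U(\sigma)<\sigma$ when $\sigma>0$ and, by Hopf's lemma, $\kappa(S)<1$ when $\sigma=0$. Since $Q$ is a translate of $S$, part (i) follows.

(ii), (iii) For an interval $[u,v]\subset(0,\infty)$, put $k=u/v$ and $d=v^2(1-E(k)/K(k))$. Consider

$$\Phi(z)=\int_0^z\frac{d-\zeta^2}{\sqrt{(u^2-\zeta^2)(v^2-\zeta^2)}}\,d\zeta,$$

where the root is holomorphic off $[-v,-u]\cup[u,v]$ and positive at $0$. The substitution $\zeta=u\sin y$ gives

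$$\Phi(u\sin\psi)=v\,Z(\psi,k)\qquad(0\le\psi\le\pi/2).\tag{4.14}$$

In particular, $\Phi(u)=0$. The integrand is purely imaginary on both sides of $[u,v]$. Hence $\operatorname{Re}\Phi$ is single valued and continuous on $\overline H$, and it vanishes on $[u,v]$. It also vanishes on $i\mathbb R$, where the integrand is real.

Finally, $\Phi'(z)=1+O(z^{-2})$ at infinity, so $\operatorname{Re}z-\operatorname{Re}\Phi$ is bounded. Therefore $U_\delta=\operatorname{Re}\Phi$ whenever $Q_\delta=[u,v]$, and then

$$\kappa_\delta=\Phi'(0)=\frac{K(k)-E(k)}{k\,K(k)}.$$

This expression and (4.14) are continuous in $u$ and $v$. Take $u=b+\sigma-\delta$ and $v=\rho+\sigma+\delta$, and let $\delta\downarrow0$. Since $2(\rho+\sigma)=1+\rho$, we obtain (3.1) and (3.2). This proves Theorem 3.1. ∎
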